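# SPURIOUS ATOMS AND EXACT ERROR ASYMPTOTICS IN LINEAR PROGRAMS FOR PERIODIC OPTIMIZATION WITH SATURATED CONTROLS

Claude

*Autonomous unpublished manuscript*

**Abstract.** An optimal periodic orbit can be drawn by plotting the atoms of a solution of a linear programming problem (LPP) with polynomial test functions. We ask whether the plotted set converges to the orbit as the degree $N$ grows. The problems considered have smooth data, a box of controls, and an interior optimal periodic regime with controllable linearization, whose Lipschitz continuous control has a kink of nonzero strength caused by saturation. We show that the answer is then negative and that the error in the optimal value is at least $cN^{-3}$. If the state set is a cube with controllable interior, the atoms accumulate, along a subsequence, on a continuum joining two opposite faces. If the regime is also nondegenerate, every limit of the plotted sets contains such a continuum, the atoms away from the orbit have total mass $o(N^{-3})$, and the error is asymptotic to an explicit multiple of $N^{-3}$.

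**Key words.** long run average optimal control, periodic optimization, occupational measures, linear programming, control saturation, one-sided approximation

**AMS subject classifications.** 49M25, 49N20, 90C34, 41A44, 32E20

## 1. Introduction and statement of the question

In this paper we show that, under the conditions of sections 2–4, saturation of the optimal control determines the exact accuracy of the linear programming approach of Gaitsgory and Rossomakhine [5] and forces its solutions to have atoms far from the optimal orbit.

The known results on locating optimal trajectories by this approach and its relatives control mass rather than support (see [5, 15], and [4] for a related reconstruction method). Upper bounds for the error of such approximations were obtained by Korda, Henrion, and Jones [9], Mohajerin Esfahani et al. [11], and Schlosser, Tacchi, and Lazarev [13]. They are logarithmic or weaker for general polynomial control problems, and algebraic under further assumptions. Exact errors are known for certain static polynomial problems (see Henrion and Safey El Din [7]). We know of no earlier exact asymptotics for a class of control problems, and of no earlier study of the limits of the supports.

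Consider the system

$$\dot y=f(u,y),\qquad u\in U=[-1,1]^n,\qquad y\in Y, \tag{1}$$

with running cost $g(u,y)$, where $Y\subset\mathbb R^m$ is compact and $f,g\in C^\infty$. Write $L\phi=(\phi'(y))^Tf(u,y)$. Let $W$ be the set of probability measures $\gamma$ on $U\times Y$ with $\int L\phi\,d\gamma=0$ for all $\phi\in C^1$. Let $W_N$ be defined in the same way with $\phi$ restricted to the space $\Pi_N$ of polynomials of degree at most $N$ in each variable, as in the computations of [5]. Put

$$G^*=\min_{\gamma\in W}\int g\,d\gamma,\qquad G_N=\min_{\gamma\in W_N}\int g\,d\gamma,\qquad E_N=G^*-G_N. \tag{2}$$

By [5, Proposition 7], $E_N\downarrow0$. Throughout, $\gamma_N$ is any sequence such that

$$\gamma_N\in W_N,\qquad \int g\,d\gamma_N\le G_N+N^{-6}, \tag{3}$$

and $\mathcal Y_N$ is the projection onto $Y$ of the support of $\gamma_N$. This covers exact solutions. Under the hypothesis of [5, Proposition 9], it also covers solutions of the grid LPPs with a step that is small enough for each $N$.

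In [5, section 5] the optimal orbit $\mathcal Y$ is identified by plotting $\mathcal Y_N$. Proposition 11 there shows that every point of the orbit is approached by atoms. Proposition 10 gives the converse only for atoms of weight at least a fixed $\delta$, and eventually there are no such atoms, since the limit measure is nonatomic. Our question is the following.

*Does $\mathcal Y_N$ converge to $\mathcal Y$ in the Hausdorff metric? If not, what else does it converge to, and how can the orbit be recovered?*

The answer rests on two facts. A kink in the control makes $E_N$ decay only algebraically. On the other hand, if the atoms leave enough of $Y$ empty, raising the degree improves $G_N$ only by a negligible amount. The second fact adapts the idea of Kadec's theorem on the extreme points of best approximations [8] (see also [3]). For the first we use Bernstein's idea of rescaling polynomials to entire functions, the Poisson summation argument of Beurling–Selberg theory [16], and Littmann's extremal functions [10].

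Section 2 describes the regimes considered. Section 3 gives the negative answer, and section 4 the exact asymptotics and a rule for removing the spurious atoms. Section 5 treats the two examples of [5]. The proofs are collected in section 6.

## 2. Periodic regimes with saturated controls

Let $H(u,y,p)=g(u,y)+p^Tf(u,y)$. Given a continuous control $u^*(t)$, call a bounded measurable function $v(t)$ a *free variation* if each $v_i$ vanishes outside a compact subset of $\{t:|u_i^*(t)|<1\}$.

*Assumption 1.* There is a $T$-periodic admissible pair $(u^*,y^*)$ with average cost $G^*$ and orbit $\mathcal Y\subset\operatorname{int}Y$ such that the following hold.

(i) The control $u^*$ is Lipschitz continuous, and there is a $T$-periodic function $p$ with

$$\dot p=-H_y(u^*,y^*,p),\qquad H(u^*,y^*,p)=\min_{u\in U}H(u,y^*,p)=G^*.$$

(ii) The linearization of (1) along the pair is controllable on $[0,T]$ by free variations.

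(iii) At some time $t$ the one-sided derivatives $\dot u_\pm$ of $u^*$ exist, and the *strength of the kink*

$$\kappa(t)=\dot u_+^TH_{uu}\dot u_+-\dot u_-^TH_{uu}\dot u_- \tag{4}$$

is not zero. Here and below, derivatives of $H$ are evaluated along $(u^*,y^*,p)$.

*Remark 1.* Part (i) contains the maximum principle of periodic optimization [6]. Part (iii) holds, for instance, when a scalar control reaches its bound with nonzero speed and stays there for a while, and $H_{uu}>0$.

Put $h_\phi=g-G^*+L\phi$. By the minimax theorem,

$$E_N=\inf\{e:\ h_\phi\ge-e\text{ on }U\times Y\text{ for some }\phi\in\Pi_N\}. \tag{5}$$

We set $e_N=E_N+2^{-N}$ and fix $\phi_N\in\Pi_N$ with $h_{\phi_N}\ge-e_N$ and $\phi_N(y^*(0))=0$.

## 3. Nonconvergence of the supports

Let $\mathcal N=\{N:G_{N+1}-G_N\ge N^{-5}\}$.

**PROPOSITION 1.** *Let Assumption 1 be satisfied. Then $\liminf N^3E_N>0$ and $\mathcal N$ is infinite. There is a neighborhood of $\mathcal Y$ that contains none of the sets $\mathcal Y_N$ with $N\in\mathcal N$ large enough.*

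*Proof.* See section 6. □

By (5), the lower bound also applies to every sum-of-squares certificate built on a test function from $\Pi_N$.

*Assumption 2.* $Y=[-1,1]^m$. For each $\theta<1$, any point of $\theta Y$ can be steered to any other by an admissible trajectory, in a time bounded in terms of $\theta$.

A *crossing* is a connected compact subset of $Y$ that meets two opposite faces of the cube.

**PROPOSITION 2.** *Let Assumptions 1 and 2 be satisfied. Then every Hausdorff limit point of the sequence $\mathcal Y_N$, $N\in\mathcal N$, contains a crossing.*

*Proof.* See section 6. □

Limit points exist by compactness. Since $\mathcal Y$ is interior, the spurious atoms are not just a few outliers: they accumulate on a continuum that reaches the boundary.

## 4. Exact asymptotics

We now add a nondegeneracy condition.

*Assumption 3.* (i) The function $y^*$ is injective on $[0,T)$ and $\dot y^*\ne0$. There is a finite set $J=\{t_j\}\subset\mathbb R/T\mathbb Z$ such that $u^*$ is $C^\infty$ on the closure of each complementary arc. On each such open arc, and for each $i$, either $|u_i^*|<1$ throughout or $H_{u_i}\neq0$ throughout.

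(ii) For all $t$, the matrix $H_{uu}$ is positive definite and $u^*(t)$ is the only minimizer of $H(\cdot,y^*(t),p(t))$ on $U$.

(iii) There is a continuous function $q(y)\ge0$, vanishing exactly on $\mathcal Y$, such that $\int(g-q)\,d\gamma\ge G^*$ for all $\gamma\in W$. Near at least one point of $\mathcal Y$, it satisfies $q\ge c\operatorname{dist}(y,\mathcal Y)^2$ with $c>0$.

*Remark 2.* Part (iii) quantifies the uniqueness assumed in [5, section 5]. If the other conditions hold, it can be achieved by an arbitrarily small $C^\infty$ change of the cost. Indeed, add to $g$ a small multiple of a smooth $q$ with the stated zero set and lower bound. This changes neither the optimal pair, nor $p$, nor $\kappa$.

Put

$$c_0=\frac{\pi^3}{9\sqrt3},\qquad \kappa_j=\kappa(t_j),\qquad b_j=\sum_{i=1}^m\frac{|\dot y_i^*(t_j)|}{\sqrt{1-y_i^*(t_j)^2}}.$$

**PROPOSITION 3.** *Let Assumptions 1–3 be satisfied. Then*

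$$\lim_{N\to\infty}N^3(G^*-G_N)=\frac{\pi^3}{9\sqrt3\,T}\sum_j\frac{|\kappa_j|}{b_j^3}. \tag{6}$$

**PROPOSITION 4.** *Let Assumptions 1–3 be satisfied. Then every Hausdorff limit point of the whole sequence $\mathcal Y_N$ contains a crossing. For each neighborhood $O$ of $\mathcal Y$,*

$$\gamma_N(U\times(Y\setminus O))=o(N^{-3}). \tag{7}$$

**COROLLARY 5.** *Let Assumptions 1–3 be satisfied with $m=2$, and let $\gamma_N$ consist of $O(N^2)$ atoms, as basic solutions do. Then the projections onto $Y$ of the atoms of weight at least $N^{-3}$ converge to $\mathcal Y$ in the Hausdorff metric.*

*Proof.* All three statements are proved in section 6. □

The constant in (6) depends on the faces of $Y$ through $b_j$, although the orbit never approaches them.

## 5. Two examples

*Example 1* (see [5, Example 1]). Let

$$f=(y_2,\,-\omega^2y_1-ky_2+u),\qquad g=u^2-y_1^2,\qquad \omega>1,\quad 0<k\omega<1.$$

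Let $Y$ contain the attractor of the system in its interior. This is so for the data $k=0.3$, $\omega=2$, $Y=[-5,5]^2$ of [5], for which $|y_1|<2.2$ and $|y_2|<4.3$ on the attractor.

*Example 2* (see [5, Example 2 (continued)]). Let $U=Y=[-1,1]^2$ and

$$f=u-y,\qquad g=-y_1u_2+y_2u_1+\lambda(|u|^2+|y|^2),\qquad \sqrt{3/28}\le\lambda<\sqrt{1/8}.$$

This range includes the values $0.33$ and $0.35$ used in [5].

**PROPOSITION 6.** *Assumption 1 holds in Example 1. Assumptions 1, 2, 3(i), and 3(ii) hold in Example 2.*

*Proof.* See section 6. □

Thus, in both examples, the error is at least $cN^{-3}$ and the plotted sets do not converge to the orbit. In Example 2 they accumulate on a crossing. We have not verified Assumption 3(iii) for Example 2 itself, so the results of section 4 are established for it only after the perturbation of Remark 2.

## 6. Proofs for sections 3, 4, and 5

Assumption 1 is in force until the proof of Proposition 6. Put $\Phi(t)=\int_0^t(G^*-g(u^*,y^*))\,d\tau$. This function is periodic and $\dot\Phi=p^T\dot y^*$. If $h_\phi\ge-e$, then, with integrals taken along the optimal pair,

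$$\phi(y^*(t))-\phi(y^*(0))=\Phi(t)+\int_0^th_\phi\,d\tau,\qquad\int_0^T(h_\phi+e)\,d\tau=Te. \tag{8}$$

In particular, the integral of $h_\phi$ over any time interval has modulus at most $Te$.

**LEMMA 7.** *There are $r,C>0$ such that every $\phi\in C^1$ with $h_\phi\ge-e$ on $U\times Y$ satisfies*

$$|\phi(y^*(t)+z)-\phi(y^*(t))-p(t)^Tz|\le C(|z|^2+e)\qquad\forall t,\ |z|\le r. \tag{9}$$

*Proof.* Let $t\in[0,T]$. By Assumption 1(ii) and the inverse function theorem, a free variation of size $O(|z|)$, supported in $[-T,0]$, steers $y^*(-T)$ to $y^*(t)+z$ at time $t$. Since $H_u^Tv=0$ for free variations, the adjoint equation shows that the cost integral changes by $-p(t)^Tz+O(|z|^2)$.

Integrate $h_\phi\ge-e$ along this trajectory and compare with (8). This gives the lower bound in (9). Steering $y^*(t)+z$ to $y^*(2T)$ by a variation supported in $[T,2T]$ gives the upper bound. □

By (8) and (9), the $\phi_N$ are uniformly bounded on the $r$-neighborhood of $\mathcal Y$. Under Assumption 2 they are uniformly bounded on each $\theta Y$, $\theta<1$, as one sees by integrating $h_{\phi_N}\ge-e_N$ along connecting trajectories.

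For a box $\mathcal R=\prod[c_i-a_i,c_i+a_i]$ and $y\in\operatorname{int}\mathcal R$, put

$$b_{\mathcal R}(y,w)=\sum_i|w_i|\,\big(a_i^2-(y_i-c_i)^2\big)^{-1/2}.$$

**LEMMA 8.** *Let $\phi\in\Pi_N$, $|\phi|\le M$ on $\mathcal R$, and $\beta>b_{\mathcal R}(y,w)$. Let $F(t)$ be $\phi(y+tw)$ minus a cubic with coefficients bounded by $M$. Suppose that $|F(t)|\le M(|t|+1/N)^k$ for real $|t|\le r_0$. Then there are $C,r_1>0$, independent of $N$ and $\phi$, such that*

$$|F(t)|\le C(|t|+1/N)^ke^{\beta N|\operatorname{Im}t|}\qquad\text{for complex }|t|\le r_1.$$

*Proof.* The substitution $y_i+tw_i=c_i+a_i\sin\theta_i(t)$ turns $\phi$ into a trigonometric polynomial of degree $N$ in each $\theta_i$. Its modulus is therefore at most $M\exp(N\sum|\operatorname{Im}\theta_i|)$. For small $|t|$ we have $\sum|\operatorname{Im}\theta_i(t)|\le\beta|\operatorname{Im}t|$.

Hence $F(t)e^{i\beta Nt}(t+i/N)^{-k}$ is bounded, independently of $N$, on the boundary of a fixed upper half-disc. Apply the maximum principle, and treat the lower half-disc in the same way. □

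Next consider a time, taken to be $0$, at which $u^*$ has one-sided derivatives. Write $y^0=y^*(0)$, $\dot y^0=\dot y^*(0)$, and $z(t)=y^0+t\dot y^0-y^*(t)=O(t^2)$. By (8),

$$\phi(y^0+t\dot y^0)-\phi(y^0)=S(t)+\int_0^th_\phi\,d\tau+R_\phi(t). \tag{10}$$

Here $S=\Phi+p^Tz$, and $R_\phi(t)$ is the expression estimated in (9), with $z=z(t)$. We claim that, for a cubic $S_0$,

$$S(t)=S_0(t)+\kappa\,t_+^3/6+o(t^3),\qquad t_+=\max(t,0). \tag{11}$$

Indeed, $\dot S=p^T\dot y^0+\dot p^Tz$. This is an affine function plus $\frac12(\ddot p_\pm^T\dot y^0-\dot p(0)^T\ddot y_\pm)t^2+o(t^2)$ for $\pm t>0$. The jump of the bracket equals $-\eta^T(\dot u_+-\dot u_-)$, where $\eta=H_{uy}\dot y^0+f_u^T\dot p(0)$.

The one-sided derivatives of $H_u$ are $H_{uu}\dot u_\pm+\eta$. If the $i$th component of $\dot u_\pm$ is nonzero, then $H_{u_i}$ vanishes on that side. Hence $\eta^T\dot u_\pm=-\dot u_\pm^TH_{uu}\dot u_\pm$, and (11) follows.

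**LEMMA 9.** *Let $u^*$ have one-sided derivatives at finitely many distinct times $t_j\in[0,T)$. Let the $\phi_N$ be uniformly bounded on boxes $\mathcal R_j$ with $y^*(t_j)\in\operatorname{int}\mathcal R_j$, and let $\beta_j>b_{\mathcal R_j}(y^*(t_j),\dot y^*(t_j))$. Then*

$$\liminf N^3E_N\ge\frac{c_0}T\sum_j|\kappa(t_j)|\,\beta_j^{-3}.$$

*Proof.* We may pass to a subsequence with $N^3e_N\to\ell=\liminf N^3E_N<\infty$. For $|w|=1$, put

$$\varphi(\rho)=\phi_N(y^*(t)+\rho w)-\phi_N(y^*(t))-\rho\,p(t)^Tw.$$

Apply Lemma 8 with $k=2$ in a small cube centered at $y^*(t)$. By (9) and Cauchy's estimate, $|\varphi''(\rho)|\le C$ for $|\rho|\le1/N$, uniformly in $t$ and $w$. Taking $\rho=N^{-3/2}$ in (9) then gives $|\varphi'(0)|\le CN^{-3/2}$.

Fix one of the times, shift it to $0$, and omit the index $j$. The last two bounds show that $R_{\phi_N}(\tau/N)=O(N^{-7/2})$ for bounded real $\tau$. Put

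$$F_N(\tau)=N^3\big[\phi_N(y^0+\tau\dot y^0/N)-\phi_N(y^0)-S_0(\tau/N)\big].$$

By (9)–(11), Lemma 8 applies with $k=3$. A subsequence of $F_N$ therefore converges to an entire function $F$ with $|F(\tau)|\le C(1+|\tau|)^3e^{\beta|\operatorname{Im}\tau|}$. By the Paley–Wiener–Schwartz theorem, its spectrum lies in $[-\beta,\beta]$. For real $\tau$,

$$F_N(\tau)=\kappa\,\tau_+^3/6+N^3\int_0^{\tau/N}(h_{\phi_N}+e_N)\,dt+o(1).$$

Thus $D=F'-\kappa\tau_+^2/2\ge0$. The time windows belonging to different $t_j$ are eventually disjoint, so (8) gives $\sum_j\int D_j\le T\ell$.

Since $D'''=F^{(4)}-\kappa\delta_0$, the continuous function $\hat D(\xi)=\int De^{-i\xi\tau}d\tau$ equals $\kappa/(i\xi^3)$ for $|\xi|\ge\beta$. The periodization of $D$ with period $2\pi/\beta$ is nonnegative. Its Fourier series shows that

$$\int D+2\kappa\beta^{-3}\sum_{l\ge1}l^{-3}\sin l\theta\ge0\qquad\forall\theta.$$

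The series is an odd function equal to $\theta(\pi-\theta)(2\pi-\theta)/12$ on $[0,2\pi]$, with maximum $c_0/2$. Hence $\int D\ge c_0|\kappa|\beta^{-3}$. □

*Proof of Proposition 1.* Lemma 9, applied with one time and a small box, gives $\liminf N^3E_N>0$. If $\mathcal N$ were finite, summation would give $E_N=O(N^{-4})$. So $\mathcal N$ is infinite.

For $M>N$ and $\tilde\phi\in\Pi_N$, integrate $h_{\phi_M}\ge-e_M$ against $\gamma_N$ and use $\int L\tilde\phi\,d\gamma_N=0$. This yields

$$G_M-G_N\le N^{-6}+2^{-M}+C\max_{\mathcal Y_N}|\phi_M'-\tilde\phi'|. \tag{12}$$

Take $M=N+1$ and $\theta<1$. Define

$$T_i\phi(y)=\theta^{N+1}\phi(y_1,\dots,y_i/\theta,\dots,y_m),\qquad\tilde\phi=\prod_i(I-T_i)\phi_{N+1}.$$

Then $\tilde\phi\in\Pi_N$. If $\theta$ is close to $1$, then $|\phi_{N+1}-\tilde\phi|\le C\theta^N$ on the $r/2$-neighborhood of $\mathcal Y$. By Markov's inequality, the gradient of this difference is $O(N^2\theta^N)$ on the $r/4$-neighborhood. If that neighborhood contained $\mathcal Y_N$ for a large $N\in\mathcal N$, then (12) would be violated. □

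**LEMMA 10.** *Let a compact set $K\subset Y=[-1,1]^m$ contain no crossing. Then there are $\epsilon,C>0$ and a relative neighborhood $O$ of $K$ with the following property. For $k=\lfloor\epsilon N\rfloor\ge1$ and every $\phi\in\Pi_{N+k}$, some $\tilde\phi\in\Pi_N$ satisfies*

$$\sup_O|\phi'-\tilde\phi'|\le CN^{m+2}2^{-k}\max_Y|\phi|.$$

*Proof.* Let $X=\{z\in\mathbb C^m:|z_i|=1\ \forall i,\ \operatorname{Re}z\in K\}$. For each $i$, no component of $K$ meets both faces $y_i=\pm1$. Hence $K$ is a disjoint union of two compact sets, each missing one of these faces, and $z_i$ has a continuous logarithm on $X$.

We first show that a compact subset $X$ of the torus with this property equals its polynomial hull $\hat X$. The argument follows Stolzenberg [14]. It uses Rossi's principle [12]: a relatively open set $\Omega\subset\hat X$ with $\bar\Omega\cap X=\emptyset$ lies in the polynomial hull of its relative boundary. In particular, such a set is empty if its boundary is empty.

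We argue by induction on $m$. For $|\alpha|=1$, multiplying polynomials by high powers of $(1+\bar\alpha z_1)/2$ shows that $\hat X\cap\{z_1=\alpha\}$ is the hull of $X\cap\{z_1=\alpha\}$. By induction, $\hat X\cap\{|z_1|=1\}=X$. The logarithm therefore extends to a continuous branch $F=\log z_1$ on $Z=\hat X\cap\{|z_1|\ge e^{-\eta}\}$ for some $\eta>0$.

Suppose that the compact set $F(Z)$ has a boundary point $a_0$ in the strip $\Sigma=\{-\eta<\operatorname{Re}a<0\}$. Choose $a\notin F(Z)$ close to $a_0$, and let $\Delta$ be the open disc centered at $e^{a_0}$ with $e^a\in\partial\Delta$. Let $\Omega\subset Z$ be the preimage under $F$ of the branch of $\log\Delta$ containing $a_0$.

Then $z_1(\partial\Omega)$ is a proper compact subset of the circle $\partial\Delta$, so it is polynomially convex. But $z_1(\Omega)$ contains the center of $\Delta$, contrary to Rossi's principle. Thus $F(Z)\cap\Sigma$ is open and closed in $\Sigma$. Being bounded, it is empty. Consequently $\hat X\setminus X$ is open and closed in $\hat X$, and so it is empty too.

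By the Oka–Weil theorem, $1/(z_1\cdots z_m)$ is a uniform limit of polynomials on $X$. Hence there is a polynomial $P$, divisible by $z_1\cdots z_m$, with $|1-P|<1/16$ on a neighborhood of $X$. Put $\epsilon=1/(2\deg P)$ and

$$P_k=\sum_{l=k}^{2k}\binom{2k}lP^l(1-P)^{2k-l}.$$

This polynomial is divisible by $(z_1\cdots z_m)^k$ and has degree at most $N$. On that neighborhood, $|1-P_k|\le4^k(17/256)^k\le2^{-k}$.

For $y=\operatorname{Re}z$ and $l\in\{0,\dots,N+k\}^m$, the product of Chebyshev polynomials with index $l$ is the average of $z^{-l}$ over the $2^m$ substitutions $z_i\mapsto z_i^{\pm1}$. Replace it by the real part of the same average of $z^{-l}P_k(z)$. The exponents now lie in $[-N,N]$, so the replacement belongs to $\Pi_N$. Since $X$ is invariant under the substitutions, the error is at most $2^{-k}$ near $K$.

The Chebyshev coefficients of $\phi$ are bounded by $2^m\max_Y|\phi|$. Summing the errors and applying Markov's inequality on finitely many small boxes completes the proof. □

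*Proof of Proposition 2.* The $\phi_M$ are uniformly bounded on every $\theta Y$, so Chebyshev's growth estimate gives $\max_Y|\phi_M|\le e^{o(M)}$. Suppose that $\mathcal Y_N\to K$ along a subsequence and that $K$ contains no crossing. Lemma 10 and (12) give, along that subsequence,

$$G_{N+\lfloor\epsilon N\rfloor}-G_N=O(N^{-6}). \tag{13}$$

This is impossible for $N\in\mathcal N$. □

We now suppose that Assumptions 1–3 hold. Let $\Theta=\{(u^*(t),y^*(t))\}$, $y^j=y^*(t_j)$, $\dot y^j=\dot y^*(t_j)$, and

$$s_j(y)=b_j^{-1}\sum_i\operatorname{sgn}(\dot y_i^j)\,(\arcsin y_i-\arcsin y_i^j).$$

Then $s_j'(y^j)^T\dot y^j=1$. Fix small disjoint open balls $\mathcal B_j\subset\operatorname{int}Y$ centered at $y^j$, such that $\mathcal Y\cap\mathcal B_j$ is one arc along which $s_j$ has positive derivative.

The next lemma is a counterpart, for saturated controls, of Bernard's construction of smooth subsolutions [2].

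**LEMMA 11.** *There is $C_0$ such that, for every $\Lambda>0$, some $\psi\in C^1$ has the following properties.*

(a) *$\psi-\sum_ja_j(s_j)_+^2\in C^\infty$, where $a_j\in C_c^\infty(\mathcal B_j)$ and $|a_j'(y^j)|\le C_0$.*

(b) *$h_\psi\ge0$ on $U\times Y$, with equality only on $\Theta$.*

(c) *$h_\psi\ge\Lambda\operatorname{dist}(y,\mathcal Y)^2$ near each point $(u^*(t_j),y^j)$.*

*Proof. Step 1: coordinates.* Near $\mathcal Y$ choose smooth coordinates $(s,\xi)\in(\mathbb R/T\mathbb Z)\times\mathbb R^{m-1}$ such that $s$ has positive derivative along the orbit and $s=t_j+s_j$ near $y^j$. Let $t=t(y)$ be the time at which the orbit has the same coordinate $s$ as $y$. Put

$$x=\xi(y)-\xi(y^*(t)),\qquad v=u-u^*(t),\qquad\psi_1(y)=\Phi(t)+p(t)^T(y-y^*(t)).$$

The functions $t,x,\psi_1$ are $C^1$, and they are smooth up to each side of the hypersurfaces $s=t_j$. Write $O_k=O((|x|+|v|)^k)$. Since

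$$h_{\psi_1}=H(u,y,p(t))-G^*+\dot p(t)^T(y-y^*(t))\,Lt,$$

we have

$$Lt=1+O_1,\qquad Lx=A(t)x+B(t)v+O_2,\qquad h_{\psi_1}=H_u^Tv+Q(t;x,v)+O_3.$$

Here $Q$ is a quadratic form with $Q(t;0,v)=\frac12v^TH_{uu}v$, and $A,B,Q$ are continuous in $t$. By Assumption 3(iii), $q\ge\iota(t)|x|^2$ near $\mathcal Y$ for some continuous periodic $\iota\ge0$, $\iota\not\equiv0$.

*Step 2: a quadratic correction.* The system $\dot x=Ax+Bv$ is the quotient of the linearization of (1) by the direction $\dot y^*$. It is controllable by free variations. Indeed, passing to the quotient changes the variation only by a bounded multiple of $\dot u^*$, and cutting this off near the ends of the unsaturated arcs does not affect controllability.

Let $(x,v)$ be a compactly supported solution with $v$ free. Use $t$ as the independent variable in (1). By the implicit function theorem, there are true trajectories with deviations $\epsilon(x,v)+O(\epsilon^2)$ and free control variations that start and end on the orbit. They extend to periodic pairs, along which $\int(h_{\psi_1}-q)\ge0$. Letting $\epsilon\to0$ gives

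$$\int\tilde Q\,dt\ge0,\qquad\tilde Q=Q-\iota|x|^2.$$

Following Willems [17], let $V(t,x_0)$ be the infimum of $\int_t^\infty\tilde Q$ over the solutions with $v$ free that start at $x_0$ and eventually vanish. Controllability and the last inequality give $|V|\le C|x_0|^2$. The parallelogram law passes to this infimum, so $V=x_0^TP_0(t)x_0$ with $P_0$ bounded and periodic. Along every solution with $v$ free, the function $x^TP_0x+\int^t\tilde Q$ is nondecreasing. In particular, $P_0$ is measurable.

Let $P$ be the mollification of $P_0$ by a kernel supported in $(-\delta/2,\delta/2)$, and let $J_\delta$ be the $\delta$-neighborhood of $J$. Put

$$Q_P=Q+x^T\dot Px+2x^TP(Ax+Bv).$$

Apply the monotonicity on short intervals with $v$ constant, mollify, and let the length of the intervals tend to zero. As $\delta\to0$, this gives

$$Q_P\ge\iota|x|^2-o(1)(|x|^2+|v|^2). \tag{14}$$

The bound holds if $v=0$, and also if $t\notin J_\delta$ and the saturated components of $v$ vanish. The case $v=0$ and the positivity of $H_{uu}$ give constants $c,C>0$, independent of $\delta$, such that

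$$Q_P\ge c|v|^2-C|x|^2\qquad\forall t,x,v. \tag{15}$$

*Step 3: strictness.* For a scalar function $\nu(t)$,

$$Q_{P+\nu I}\ge Q_P+(\dot\nu-C|\nu|)|x|^2-C|\nu||v|^2.$$

Take $\nu=\alpha\nu_0$. Form the convex combination of (14) and (15) in which (15) has weight $\alpha(C|\nu_0|+1)/c\le1/2$. Where (14) applies, we obtain

$$Q_{P+\alpha\nu_0I}\ge\big[\iota/2+\alpha(\dot\nu_0-C_1(|\nu_0|+1))\big]|x|^2+\alpha|v|^2-o(1)(|x|^2+|v|^2),$$

with $C_1$ independent of $\alpha,\nu_0,\delta$. Choose a smooth periodic $\nu_0$ with $\dot\nu_0\ge C_1(|\nu_0|+1)+1$ outside a closed arc on which $\iota>0$. Then fix $\alpha>0$ so small that the square bracket is at least $\alpha$ everywhere.

Next choose a smooth periodic $\nu_1=O(\delta^{1/2})$ with $\dot\nu_1\ge-O(\delta^{1/2})$ everywhere and $\dot\nu_1\ge\delta^{-1/2}$ on $J_\delta$. The matrix $\tilde P=P+(\alpha\nu_0+\nu_1)I$ is bounded independently of $\delta$. For small $\delta$, the form $Q_{\tilde P}$ has two properties.

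- Off $J_\delta$, it is at least $\frac\alpha2(|x|^2+|v|^2)$ whenever the saturated components of $v$ vanish.
- On $J_\delta$, by (15), it is at least $\frac c4|v|^2+(\delta^{-1/2}-C)|x|^2$ for all $v$.

Put $\psi_0=\psi_1+x^T\tilde P(t)x$. Then $h_{\psi_0}=H_u^Tv+Q_{\tilde P}+O_3$. For $u\in U$, the term $H_u^Tv$ is nonnegative. Off $J_\delta$, it is at least a positive multiple of the moduli of the saturated components of $v$. Hence, if $\delta$ is fixed small enough, $\psi_0$ satisfies (c), and

$$h_{\psi_0}\ge c_1(|x|^2+|v|^2) \tag{16}$$

near $\Theta$, with $c_1>0$. By Assumption 3(ii), after decreasing $c_1$, this holds for all $u\in U$ and $|x|\le r_2$, with $r_2>0$ small.

*Step 4: extension to $Y$.* Apply (5) and [5, Proposition 7] to the cost $g-q$. For every $\eta>0$ this gives a polynomial $\tilde\psi$ with $h_{\tilde\psi}\ge q-\eta$ and $\tilde\psi(y^*(0))=0$. By (8) and (9),

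$$|\psi_0-\tilde\psi|\le C(|x|^2+\eta)\qquad\text{for }|x|\le r_2.$$

Let $\chi=\chi_0(x)\,\vartheta(\sigma|x|^{-\epsilon})$. Here $\chi_0$ is a smooth cutoff equal to $1$ for $|x|\le r_2/2$ and to $0$ for $|x|\ge r_2$. The function $\vartheta$ is smooth and concave, with $\vartheta(z)=z$ near $0$ and $\vartheta(z)=1$ for $z\ge2$. For $\psi=\chi\psi_0+(1-\chi)\tilde\psi$,

$$h_\psi=\chi h_{\psi_0}+(1-\chi)h_{\tilde\psi}+(\psi_0-\tilde\psi)L\chi.$$

We choose $\epsilon$, then $\sigma$, then $\eta$ small. Near $x=0$ we have $\psi=\psi_0$. On the rest of $\{|x|\le r_2/2\}$ we have $|x||\nabla_x\chi|\le\epsilon\chi$, and we may assume $\eta\le|x|^2$. By (16), the last term is at most $\frac12\chi h_{\psi_0}$ in modulus there, so $h_\psi\ge\frac12\chi h_{\psi_0}-\eta>0$. Elsewhere, $\chi$ and its gradient are $O(\sigma)$ while $q$ is bounded away from zero, so again $h_\psi>0$. This proves (b) and (c).

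Finally, $\psi$ is $C^1$ and piecewise smooth, with singularities only on compact pieces of $\{s_j=0\}\cap\mathcal B_j$. Its two smooth branches differ by $s_j^2$ times a smooth function, which gives the representation in (a). Near $y^j$, the branches of $t$, $x$, and $\psi_1$ do not depend on $\Lambda$ and differ by $O(s_j^2)$. Since $x(y^j)=0$, the contribution of $x^T\tilde P(t)x$ to $a_j'(y^j)$ is $O(|\tilde P(t_j)|)$. This is bounded independently of $\Lambda$. □

*Proof of Proposition 3.* The lower bound follows from Lemma 9 with $\mathcal R_j=\theta Y$, on letting $\theta\uparrow1$ and $\beta_j\downarrow b_j$.

For the upper bound we use Littmann's theorem [10] for $\operatorname{sgn}(\tau)\tau^2=2\tau_+^2-\tau^2$. After rescaling, it says the following. For real $\kappa$ and $\beta>0$, there is an entire function of exponential type at most $\beta$ that majorizes $\kappa\tau_+^2/2$ on $\mathbb R$, with integral of the difference equal to $c_0|\kappa|\beta^{-3}$.

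Fix a real even Schwartz function $\mathcal K$ whose Fourier transform equals $1$ near $0$ and has compact support in $|\xi|<\min_jb_j/2$. The function $Z=\tau_+^2*\mathcal K-\tau_+^2$ and its derivative decay faster than any power.

Fix a small $\epsilon>0$. To Littmann's majorant of type $b_j-\epsilon$, add $\epsilon$ times a fixed function of small type that is comparable with, and at least, $(1+\tau^2)^{-1}$. This gives functions $D_j$ such that $D_j+\kappa_j\tau_+^2/2$ has compact spectrum in $(-b_j,b_j)$ and

$$D_j\ge\frac\epsilon{1+\tau^2},\qquad\mu_j:=\int D_j\le c_0|\kappa_j|b_j^{-3}+C\epsilon.$$

Each $D_j$ is bounded, because $D_j-\kappa_jZ/2$ is integrable and of exponential type. Put $I_j(\tau)=\int_{-\infty}^\tau D_j$.

Take $\psi$ from Lemma 11, with $\Lambda$ to be chosen. Applying (9)–(11) to $\psi$ with $e=0$ shows that $a_j(y^j)=0$ and $a_j'(y^j)^T\dot y^j=\kappa_j/6$. Fix nonnegative $\chi_j\in C_c^\infty(\mathcal B_j)$ equal to $1$ near $y^j$, and write $a_j=\kappa_j\chi_js_j/6+d_j$. Then $d_j(y^j)=0$ and $d_j'(y^j)^T\dot y^j=0$. Thus, near $y^j$,

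$$|d_j(y)|\le C_2\operatorname{dist}(y,\mathcal Y)+C(\Lambda)\,s_j(y)^2, \tag{17}$$

with $C_2$ independent of $\Lambda$.

Along the optimal pair, the continuous function $\sum_j\mu_j1_{\{s_j>0\}}L\chi_j$ has integral $-\sum_j\mu_j$ over a period. Since $\mathcal Y$ is an embedded $C^1$ circle, there is a smooth function $\zeta$ with

$$L\zeta+\sum_j\mu_j1_{\{s_j>0\}}L\chi_j\ge-\bar\mu\quad\text{on }\Theta,\qquad\bar\mu=\frac1T\sum_j\mu_j+\epsilon. \tag{18}$$

Define

$$\psi_N=\psi+N^{-3}\zeta+\sum_j\big[N^{-3}\chi_jI_j(Ns_j)+N^{-2}d_jZ(Ns_j)\big].$$

We first check that $\psi_N$ is within $o(N^{-3})$ of $\Pi_N$ in $C^1(Y)$. By Lemma 11(a), it is a combination, with bounded coefficients, of fixed smooth functions and of terms $a(y)F(Ns_j(y))$. In these terms $a\in C_c^\infty(\mathcal B_j)$, and $F$ has polynomial growth and spectrum in some $[-\beta,\beta]$ with $\beta<b_j$.

In the variables $\theta_i=\arccos y_i$, the function $s_j$ is affine, and $F(Ns_j)$ has spectrum in the cube $\|\xi\|_\infty\le N\beta/b_j$. The Fourier transform of its product with the cutoff $a$ therefore decays faster than any power of $\|\xi\|_\infty$ on $\|\xi\|_\infty>N$, uniformly in $N$. The same is true of the Chebyshev coefficients, so truncation gives the required approximation.

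By (5), it remains to show that $\liminf N^3\min_{U\times Y}h_{\psi_N}\ge-\bar\mu$. We have

$$h_{\psi_N}=h_\psi+N^{-3}L\zeta+\sum_j\big[N^{-2}\chi_jD_jLs_j+N^{-3}I_jL\chi_j+N^{-1}d_jZ'Ls_j+N^{-2}Z\,Ld_j\big],$$

where $D_j,I_j,Z,Z'$ are evaluated at $\tau=Ns_j$. Consider a convergent subsequence of minimum points. There are three cases.

If the limit is outside $\Theta$, then $h_{\psi_N}$ is eventually positive, since $\psi_N\to\psi$ in $C^1$.

Suppose that the limit is $(u^*(t),y^*(t))$ with $t\notin J$. Then $h_\psi$ and the terms containing $D_j$ are nonnegative, and the terms containing $Z$ or $Z'$ are $o(N^{-3})$. Also $I_jL\chi_j\to\mu_j1_{\{s_j>0\}}L\chi_j$. The claim follows from (18).

Suppose, finally, that the limit is $(u^*(t_j),y^j)$. Then $\chi_j=1$ near the minimum points, $Ls_j\to1$, and $Ld_j\to0$. Put $\rho=\operatorname{dist}(y,\mathcal Y)$. By Lemma 11(c) and (17),

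$$\begin{aligned}h_{\psi_N}-N^{-3}L\zeta&\ge\Lambda\rho^2-2C_2N^{-1}\rho|Z'|+N^{-2}\big[\tfrac12D_j-o(1)(\tau^2|Z'|+|Z|)\big]\\&\ge N^{-2}\Big[\frac{\epsilon/2-o(1)}{1+\tau^2}-\frac{C_2^2(Z')^2}{\Lambda}\Big].\end{aligned}$$

This is eventually nonnegative if $\Lambda$ was chosen large enough in terms of $\epsilon$. The claim again follows from (18).

Hence $\limsup N^3E_N\le\bar\mu$. Letting $\epsilon\to0$ proves (6). □

*Proof of Proposition 4.* The limit in (6) is positive by Assumption 1(iii). Hence (13) fails along every subsequence, which proves the first statement.

Choose a smooth function $q_1$ with $0\le q_1\le q/2$ on $Y$ that vanishes near $\mathcal Y$ and is bounded away from zero on $Y\setminus O$. The cost $g-q_1$ satisfies Assumptions 1–3 with the same $G^*$ and the same constant $C^*$ on the right of (6). Therefore

$$\int(g-q_1)\,d\gamma_N\ge G^*-(C^*+o(1))N^{-3},\qquad\int g\,d\gamma_N\le G^*-(C^*-o(1))N^{-3}.$$

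Subtraction gives (7). □

*Proof of Corollary 5.* By (7), the retained atoms eventually lie over any given neighborhood of $\mathcal Y$. The discarded atoms have total mass $O(1/N)$.

Every weak limit point of $\gamma_N$ is an optimal measure in $W$. By Lemma 11(b) it is supported on $\Theta$, so it is the occupational measure of $(u^*,y^*)$. This measure gives positive mass to every arc of $\mathcal Y$. Hence every point of $\mathcal Y$ is approached by retained atoms. □

*Proof of Proposition 6.* In both examples $G^*$ is the infimum over periodic pairs (see [5, Remark 3]), and steady states have nonnegative cost. Moreover $G^*<0$. For Example 1 this is [5, (52)]. For Example 2, use the circle $y_1+iy_2=\rho e^{i\sqrt2t}$ with small $\rho$, whose cost is $(4\lambda-\sqrt2)\rho^2$.

*Existence.* We use the planar argument of Artstein and Bright [1]. Take a minimizing sequence of periodic pairs with piecewise constant controls. Each orbit consists of finitely many analytic arcs. It therefore splits into steady states, simple loops, and arcs traversed back and forth, and we keep the piece with least average cost. By Green's formula, the integral of a fixed smooth 1-form over these loops stays bounded.

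If the periods tended to $\infty$ or to $0$ along a subsequence, a limit of the occupational measures would have zero conditional mean velocity at almost every state. By convexity in $u$, its cost would be nonnegative, which is impossible. Weak compactness now gives an optimal periodic pair, and we take one with the least period. It is injective on $[0,T)$, since a double point would split it into two shorter optimal pairs.

All periodic solutions of these stable linear systems are admissible, so the maximum principle [6] holds in the normal form of Assumption 1(i). It gives $u^*=\operatorname{sat}(w)$, where $w\in C^1$ is the unconstrained minimizer of $H$ and sat is the projection onto $U$. Thus $u^*$ is Lipschitz continuous and has one-sided derivatives everywhere. Integrating the identity $\frac d{dt}(p^Ty)=H_u^Tu-2g$ shows that $H_u\not\equiv0$. Hence $w$ leaves $U$.

*Example 1.* Here $w=-p_2/2\in C^2$, and

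$$\ddot w=k\dot w-\omega^2w+y_1,\qquad H=u^2-2wu-y_1^2+2\omega^2wy_1+2y_2\dot w.$$

By symmetry we may assume that $w>1$ somewhere. Since $u^*$ is not constant, $w<1$ somewhere too.

If $w=1$ and $\dot w=\ddot w=0$ at some time, then $y_1=\omega^2$ and $H=\omega^4-1>0$. This contradicts $H=G^*<0$. Hence $w$ crosses the level $1$ with $\dot w\ne0$, and $|\kappa|=2\dot w^2\ne0$ there. The Kalman rank condition on the adjacent unsaturated interval gives Assumption 1(ii).

*Example 2.* Assumption 2 holds because all velocities with $|\dot y_i|\le1-\theta$ are available in $\theta Y$. Assumption 3(ii) is immediate. If one component of $u^*$ were constant, the term $-y_1u_2+y_2u_1$ would have zero mean, and the cost would be nonnegative. So neither component is constant, which gives Assumption 1(ii) and $\mathcal Y\subset\operatorname{int}Y$. Also $\dot y^*\ne0$, since otherwise $G^*=H=g\ge0$.

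From $2\lambda w=(-y_2-p_1,\ y_1-p_2)$ one obtains

$$\ddot w_1=w_1+u_1-\dot u_2/\lambda,\qquad\ddot w_2=w_2+u_2+\dot u_1/\lambda. \tag{19}$$

These equations are invariant under quarter turns and under $(w_1,w_2)(t)\mapsto(w_1,-w_2)(-t)$. Put $z=w_1-1$.

Suppose that zeros of $z$ accumulate at $0$ from the right, so that $z(0)=\dot z(0)=0$. Unless $u_2$ is unsaturated just after $0$, we have $\dot u_2\to0$ and $\ddot z\to2$, which is impossible. If it is unsaturated, then $\ddot z(0+)=0$, so $\dot w_2(0)=2\lambda$ and $\dddot z=-2w_2/\lambda+O(t^2)$. This has constant sign for small $t>0$, which is again impossible. By symmetry, the times at which some $|w_i|$ equals $1$ form a finite set $J$, and Assumption 3(i) follows.

Suppose now that $\kappa\equiv0$. By symmetry, there is a maximal interval $(0,\ell)$ on which $z>0$. At any time in it with $|w_2|=1$ we must have $\dot w_2=0$, and by (19) such a time is a local minimum of $|w_2|$. So $u_2$ is either saturated throughout the interval or unsaturated throughout. In the first case $z$ would be convex, which is impossible. In the second case $\varrho=\dot w_2$ satisfies

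$$\ddot\varrho=2\varrho,\qquad\ddot z=z+2-\varrho/\lambda.$$

At a maximum of $z$ we have $\varrho>2\lambda$. The maximum $\alpha$ of $\varrho$ on $[0,\ell]$ therefore exceeds $2\lambda$ and is attained at an endpoint, which by symmetry is $0$. Then $\ddot z(0+)<0$, so $\dot z(0)>0$. The equality $\kappa(0)=0$ now forces $w_2(0)=-1$ and $\dot z(0)=\alpha$. Consequently,

$$\varrho(t)=\alpha\cosh\sqrt2t-\sqrt2\sinh\sqrt2t,$$

$$\lambda z(\ell)=2\lambda(\cosh\ell-1)+\alpha\cosh\ell+(\lambda\alpha-2)\sinh\ell-\varrho(\ell). \tag{20}$$

The inequality $\varrho(\ell)\le\alpha$ means that $\alpha\le\bar\alpha:=\sqrt2\coth(\ell/\sqrt2)$. The right side of (20) is affine in $\alpha$ and positive at $\alpha=0$. At $\alpha=\bar\alpha$ it equals

$$\big[(2\lambda+\bar\alpha)\tau+\lambda\bar\alpha-2\big]\sinh\ell,\qquad\tau=\tanh(\ell/2).$$

We have $\bar\alpha>1/\tau+\tau/3$. Indeed, as functions of $\ell/2$, the left side solves $a'=2-a^2$, the right side solves $a'=2-a^2-2\tau^2/9$, and their difference tends to zero at the origin. The square bracket therefore exceeds

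$$\lambda(1/\tau+7\tau/3)-1\ge2\lambda\sqrt{7/3}-1\ge0.$$

Thus $z(\ell)>0$, a contradiction. This proves Assumption 1(iii). □
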